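\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[left=1.25in, top=1in, bottom=1in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vg}{\bm{g}}
\newcommand{\bg}{\bar{\bm{g}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\adam}{\texttt{Adam}}

\title{A Short Convergence Proof for Blockwise Adam\\ via a Signal--Noise Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

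\begin{document}
\maketitle

\begin{abstract}
Xie, Mohamadi and Li bounded the convergence rate of blockwise Adam without momentum on non-convex stochastic losses, using a smoothness constant adapted to the blocks. Most of their proof is spent controlling the random denominator of the update. We give an elementary, self-contained proof of their bound, with the same constants, in about two pages. One square handles the correlation between the gradient and the denominator, and the triangle inequality splits the denominator into signal and noise. No estimate of how far the iterates travel is needed. As a result, a one-sided smoothness condition suffices, and the logarithmic factor in the bound no longer involves the number of steps, the dimension or the initial gradient.
\end{abstract}

\section{Introduction}\label{sec:intro}

\adam{} \citep{kingma2015} is a standard optimizer for language models, where it is much faster than SGD. \citet{xie2024} explain this gap through the geometry of the loss. Their main result (Theorem~3.11 there) concerns blockwise \adam{}, which keeps one second-moment estimate for each block of a partition $\Phi$ of the coordinates. It bounds the gradient in terms of a smoothness constant $H(L,\Phi)$ that can only decrease when the partition is refined. The result allows unbounded gradients, any learning rate, any $\beta_2<1$, and noise with only two moments.

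This generality makes the denominator $\sqrt{v_t+\epsilon}$ hard to handle, and the original proof estimates it three separate times. It first compares the reciprocal of the denominator with that of a predictable surrogate. It then bounds the surrogate by removing past stochastic gradients one conditional expectation at a time. Finally it bounds $\ln v_T$ by tracking the distance travelled by the iterates, which itself depends on $\ln v_T$. This suggests a question:
\begin{quote}
\emph{Can a single elementary bound on the denominator of \adam{} serve all three purposes?}
\end{quote}

We show that it can. The bound is the envelope $R_t=Z_t+N_t$, where $Z_t$ is the moving root mean square of the true gradients and $N_t$ is essentially that of the noise. The expected size of $N_t$ is immediate from the noise assumption. The size of $Z_t$ is controlled, on every sample path, by the same quantity that the decrease of the loss controls.

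This paper makes three contributions.
\begin{enumerate}
\item We bound the effect of dividing a random vector by an arbitrarily correlated random scalar, using only the first two moments of that scalar. The proof expands one square (Lemma~\ref{lem:square}).
\item We combine this inequality with the envelope to prove the bound of \citet{xie2024} with its original constants (Theorem~\ref{thm:main}). The iterated conditioning and the analysis of the trajectory both disappear.
\item The same argument weakens the smoothness assumption and reduces the logarithmic factor. It also avoids a step of the original proof that does not follow from the stated assumptions (Appendix~\ref{app:examples}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean norm. A partition $\Phi:[d]\to[B]$ has blocks of sizes $d_1,\dots,d_B\ge1$, and $\vx_{(b)}$ is the restriction of $\vx\in\R^d$ to block $b$. The associated norm and its dual are
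\[
\norm{\vx}_\Phi=\max_b \frac{\norm{\vx_{(b)}}}{\sqrt{d_b}},
\qquad
\norm{\vx}_{\Phi,*}=\sum_b\sqrt{d_b}\norm{\vx_{(b)}}.
\]
Given stochastic losses $L_1,\dots,L_T$, we let $\E_t$ be the expectation conditional on $L_1,\dots,L_{t-1}$.

\paragraph{Blockwise \adam{}.}
As in the theorem of \citet{xie2024}, $\beta_1=0$ and the learning rate $\eta>0$ is constant. We abbreviate $\beta=\beta_2\in[0,1)$ and $\alpha=1-\beta$. Starting from a fixed $\vx_0$ and $v_{0,b}=v_0$, the algorithm sets
\begin{equation}\label{eq:alg}
v_{t,b}=\beta v_{t-1,b}+\frac{\alpha}{d_b}\norm{\nabla_{(b)}L_t(\vx_{t-1})}^2,
\qquad
\vx_{t,(b)}=\vx_{t-1,(b)}-\eta\,\frac{\nabla_{(b)}L_t(\vx_{t-1})}{\sqrt{v_{t,b}+\epsilon}}.
\end{equation}
Singleton blocks give \adam{} with $\beta_1=0$, also called RMSProp, and a single block gives AdaSGD. We take $v_0,\epsilon\ge0$ with $v_0+\epsilon>0$, so that the logarithms in the bounds are finite. A denominator can vanish only when $\beta=\epsilon=0$, and then we use the convention $0/0=0$.

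\begin{assumption}[Blockwise noise]\label{ass:noise}
The losses $L_t$ are independent, and for all $t$, $b$ and $\vx$,
\[
\E\nabla L_t(\vx)=\nabla L(\vx),
\qquad
\E\norm{\nabla_{(b)}L_t(\vx)-\nabla_{(b)}L(\vx)}^2\le d_b\sigma_b^2.
\]
\end{assumption}

\begin{assumption}[One-sided smoothness]\label{ass:smooth}
$L$ is continuously differentiable, and there are $H_1,\dots,H_B\ge0$ such that for all $\vx$ and $\vz$,
\[
L(\vx+\vz)\le L(\vx)+\inner{\nabla L(\vx)}{\vz}+\frac12\sum_b H_b\norm{\vz_{(b)}}^2.
\]
We write $H=\sum_b d_bH_b$.
\end{assumption}

The $\Phi$-smoothness $H(L,\Phi)$ of \citet{xie2024} is the least trace of a diagonal matrix that is constant on blocks and dominates $|\nabla^2L(\vx)|$ for every $\vx$. By Taylor's theorem, the block values $H_b$ of a minimizing matrix satisfy Assumption~\ref{ass:smooth} with $H=H(L,\Phi)$. These are the $H_b$ used in their proof.

\section{Main Results: Convergence Rates of Blockwise \texorpdfstring{\adam{}}{Adam}}\label{sec:main}

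We begin with an inequality for a single step. We then state the main theorem, specialize it to \adam{}, and give the two remaining lemmas. Appendix~\ref{app:main} contains the complete proof of the theorem.

\subsection{Warmup: one step with a random denominator}

An adaptive method moves along $\vu=\vg/r$, where the scalar $r$ depends on the stochastic gradient $\vg$. The mean of $\vu$ is awkward to compute, but the mean of $r\vu$ is exactly the true gradient. The next lemma uses only this fact.

\begin{lemma}[Random denominator]\label{lem:square}
Let the scalar $r\ge0$ and the vector $\vu$ be square-integrable random variables. Put $\bg=\E[r\vu]$, $\rho=\sqrt{\E r^2}$ and $s=\sqrt{\operatorname{Var}r}$. Then
\[
\frac34\,\frac{\norm{\bg}^2}{\rho}\le \E\left[\inner{\bg}{\vu}+s\norm{\vu}^2\right].
\]
\end{lemma}

Thus the cost of the correlation is governed by the standard deviation of the denominator. For \eqref{eq:alg}, the conditional standard deviation is at most $\sqrt{1-\beta}\,\sigma_b$. This explains why $\beta$ should be close to $1$ when the gradients are noisy.

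\subsection{Main result: blockwise \texorpdfstring{\adam{}}{Adam}}

Define
\begin{equation}\label{eq:Lambda}
c_b=\eta H_b+2\sqrt{\alpha}\,\sigma_b,
\qquad
\Lambda=\max_b\,\max\left\{2\sqrt{v_0+\epsilon+\sigma_b^2},\ 12\beta c_b\right\},
\qquad
F_\star=\ln\frac{\Lambda^2}{v_0+\epsilon}.
\end{equation}

\begin{theorem}[Main, blockwise \adam{}]\label{thm:main}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:smooth} hold. Let $T\ge1$, let $n$ be an integer with $3T/8\le n\le\lceil T/2\rceil$, and let $F\ge F_\star$. Then the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\frac1n\sum_{t=T-n+1}^T\E\norm{\nabla L(\vx_{t-1})}_{\Phi,*}\le 2\sqrt2\,E+\sqrt{2E}\sqrt{S},
\end{equation}
where
\begin{align*}
E&=\frac{2}{\eta T}\E\left[L(\vx_0)-L(\vx_T)\right]
+\left(1+\frac{\beta F}{T(1-\beta)}\right)\Bigl(\eta H+2\sqrt{1-\beta}\sum_b d_b\sigma_b\Bigr),\\
S&=\frac{4\beta^{T/4}}{T(1-\beta)}\,d\sqrt{v_0}+\sum_b d_b\sigma_b+d\sqrt{\epsilon}.
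\end{align*}
In particular, one may take $F$ equal to
\[
F_0=2\ln\left(1+\frac{\sum_b\sigma_b^2+\norm{\nabla L(\vx_0)}_\Phi^2+\sum_b H_b^2d_b\eta^2T\bigl(T+\frac1{1-\beta}\bigr)}{v_0+\epsilon}\right)+\ln32.
\]
\end{theorem}

Take $H=H(L,\Phi)$, $F=F_0$ and $n=\lceil T/2\rceil$, and bound the minimum over $T/2<t\le T$ by the average. This gives Theorem~3.11 of \citet{xie2024}.

\paragraph{Indexing.}
The original proof bounds the gradient used at step $t$, which is $\nabla L(\vx_{t-1})$, and so does \eqref{eq:main}. The original statement prints $\nabla L(\vx_t)$ instead. That version also follows from Theorem~\ref{thm:main} for every $T\ge7$, by taking $n=\lceil T/2\rceil-1$. It needs some restriction on $T$, since it is false for $T=2$ (Appendix~\ref{app:examples}).

\paragraph{Dependence on $T$.}
The rates that \citet{xie2024} obtain by tuning $\eta$ and $\beta$ follow unchanged. In addition, $F_\star$ stays bounded as $T$ grows, provided $\eta$ does. Fix $v_0$, $\epsilon$ and a loss that is bounded below, and take $1-\beta=1/T$ and $\eta=\Theta(T^{-1/2})$. With $F=F_\star$ we get $E=O(T^{-1/2})$ and $S=O(1)$, so the rate is $O(T^{-1/4})$ with no factor of $\log T$.

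\subsection{The coordinate-wise case: \texorpdfstring{\adam{}}{Adam}}

\begin{corollary}[\adam{}]\label{cor:adam}
Let the blocks be singletons and let Assumption~\ref{ass:noise} hold. Suppose that $|\nabla_iL(\vx)-\nabla_iL(\vy)|\le H_i\norm{\vx-\vy}_\infty$ for all $i$, $\vx$ and $\vy$. Then \eqref{eq:main} holds with $\norm{\cdot}_{\Phi,*}=\norm{\cdot}_1$ and $H=\sum_iH_i$.
\end{corollary}

This is Theorem~3.5 of \citet{xie2024} in the form that follows from their Theorem~3.11: the term printed there as $dv_0$ should read $d\sqrt{v_0}$. The deduction is in Appendix~\ref{app:adam}.

\subsection{Proof outline of Theorem~\ref{thm:main}}\label{sec:outline}

Fix a block $b$ and suppress its index, so that $v_t=v_{t,b}$ and $\sigma=\sigma_b$. Set
\[
\vg_t=\frac{\nabla_{(b)}L_t(\vx_{t-1})}{\sqrt{d_b}},
\qquad
\bg_t=\frac{\nabla_{(b)}L(\vx_{t-1})}{\sqrt{d_b}},
\qquad
r_t=\sqrt{v_t+\epsilon},
\qquad
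\vu_t=\frac{\vg_t}{r_t}.
\]
Then $v_t=\beta v_{t-1}+\alpha\norm{\vg_t}^2$, $\E_t\vg_t=\bg_t$ and $\E_t\norm{\vg_t-\bg_t}^2\le\sigma^2$. The \emph{envelope} is $R_t=Z_t+N_t$, where $Z_t,N_t\ge0$ are given by
\[
Z_t^2=\alpha\sum_{k=1}^t\beta^{t-k}\norm{\bg_k}^2,
\qquad
N_t^2=\beta^tv_0+\epsilon+\alpha\sigma^2+\alpha\sum_{k=1}^{t-1}\beta^{t-k}\norm{\vg_k-\bg_k}^2.
\]
Both are determined by $L_1,\dots,L_{t-1}$. We measure the current gradient and the accumulated signal against the envelope:
\[
p_t=\frac{\norm{\bg_t}^2}{R_t},
\qquad
q_t=\frac{Z_t^2}{R_t}.
\]
The first lemma says that $\sum_tp_t$ and the noise level together control the denominator.

\begin{lemma}[Envelope]\label{lem:envelope}
\textup{(a)} For every $t\ge1$, $\E_tr_t^2\le R_t^2$ and $\E N_t^2\le\beta^tv_0+\epsilon+\sigma^2$.

\noindent\textup{(b)} On every sample path, $\sum_{t=1}^Tq_t\le2\sum_{t=1}^Tp_t$ and $R_T\le2N_T+\alpha\sum_{t=1}^Tp_t$.
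\end{lemma}

The second says that the block's share of the decrease of the loss controls $\sum_tp_t$.

\begin{lemma}[Progress in one block]\label{lem:progress}
Let $P_b=\E\sum_{t=1}^Tp_t$ and $D_b=\E\sum_{t=1}^T\bigl(\inner{\bg_t}{\vu_t}-\frac{\eta H_b}{2}\norm{\vu_t}^2\bigr)$. Then
\[
\frac23P_b\le D_b+\frac{c_b}{2}\left(T+\frac{\beta F_\star}{\alpha}\right).
\]
\end{lemma}

The constant here is $\frac23=\frac34-\frac1{12}$. Lemma~\ref{lem:square} supplies $\frac34P_b$. The squared step lengths contribute a term $\ln(r_T/\Lambda)$, and Lemma~\ref{lem:envelope} shows that it costs at most $\frac1{12}P_b$. Summing over the blocks and applying Cauchy--Schwarz then proves the theorem.

\section{Related Works}\label{sec:related}

\paragraph{Convergence proofs for adaptive methods.}
Replacing the denominator by a predictable surrogate goes back to \citet{ward2020} and was developed by \citet{defossez2022} and \citet{faw2022}. These arguments estimate a difference of reciprocals, as does the recent heavy-tailed analysis of \citet{liu2026}. Lemma~\ref{lem:square} takes the place of that estimate. Splitting the accumulator into true gradients and noise is familiar for AdaGrad \citep{ward2020,jiang2024}, where the last accumulator dominates all earlier ones. Our envelope adapts this idea to moving averages. Controlling the logarithm of the accumulator through its square root appears in \citet{wang2023adagrad} for AdaGrad-Norm and in \citet{wang2023adam} for \adam{}.

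\paragraph{Later analyses.}
\citet{xie2025} extend the theory to non-diagonal preconditioners, under an almost sure bound on the noise. \citet{li2026} treat Shampoo with momentum under Euclidean smoothness, with a bound that depends polynomially on a lower bound for the preconditioner. \citet{gratton2026} give a unified theory for AdaGrad-type accumulators. \citet{peng2025} give a simple analysis of \adam{} as a sign-like method, but their rates require a lower bound on the size of the normalized updates. Because of these differences, none of these results contains Theorem~\ref{thm:main}.

\paragraph{Comparison with \citet{xie2024} and \citet{li2025}.}
These are the closest works, and the first builds on the second. We keep their overall plan of a descent inequality followed by Cauchy--Schwarz. We also keep the one-line telescoping bound \eqref{eq:log}, which is Lemma~3.14 of \citet{xie2024}. Their three longer lemmas are replaced as follows.
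\begin{itemize}
\item Lemma~3.15, on the first-order term, becomes Lemma~\ref{lem:square}. Its constant improves from $\frac12$ to $\frac34$.
\item Lemma~3.16, which adapts Lemma~6 of \citet{li2025}, becomes Lemma~\ref{lem:envelope}. The weights $\beta^{(t-k)/2}$ in \eqref{eq:q} already occur in those lemmas, where they come from repeated conditional Jensen inequalities. Here they come from $R_t\ge\sqrt\beta R_{t-1}$.
\item Lemma~C.1, on the growth of $v_T$, is not needed.
\end{itemize}
\citet{li2025} also avoid a factor of $\log T$ when $v_0$ is at the scale of the noise. They do so under Euclidean smoothness, by an induction on the expected loss.

\section{Conclusion}

We proved the convergence bound of \citet{xie2024} for blockwise \adam{} from one square, one envelope and one telescoping sum. Smoothness is used once, through a quadratic upper bound on each step, and every other estimate before the final averaging concerns a single block. Like the original theorem, ours is for $\beta_1=0$. We leave open whether an equally short argument handles momentum.

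\appendix

\section{Proof for Blockwise \texorpdfstring{\adam{}}{Adam}}\label{app:main}

We use the notation of Section~\ref{sec:outline}. All expectations below are finite. Indeed, $\norm{\vu_t}\le1/\sqrt\alpha$, so for fixed $T$ the iterates, the vectors $\bg_t$ and the numbers $p_t\le\norm{\bg_t}/\sqrt\alpha$ are bounded.

\begin{proof}[Proof of Lemma~\ref{lem:square}]
If $s=0$, then $r=\rho$ almost surely and $\bg=\rho\,\E\vu$, which gives the claim. Otherwise let $m=\E r$, so that $\rho^2=m^2+s^2$, and let $\lambda=(m+2s)/\rho^2$. Since $\E[r\vu]=\bg$,
\[
0\le\E\norm{2s\vu+(1-\lambda r)\bg}^2
=4s\,\E\left[\inner{\bg}{\vu}+s\norm{\vu}^2\right]-\bigl(2\lambda(m+2s)-\lambda^2\rho^2-1\bigr)\norm{\bg}^2.
\]
The last parenthesis equals $(m+2s)^2/\rho^2-1=s(4m+3s)/\rho^2$. This is at least $3s/\rho$, because $m\ge0$ and $m+s\ge\rho$. Divide by $4s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
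(a) Since $\E_t\norm{\vg_t}^2\le\norm{\bg_t}^2+\sigma^2$,
\[
\E_tr_t^2\le\left(\beta^tv_0+\epsilon+\alpha\sigma^2\right)+\alpha\sum_{k=1}^{t-1}\beta^{t-k}\norm{\bg_k+(\vg_k-\bg_k)}^2+\alpha\norm{\bg_t}^2\le(Z_t+N_t)^2.
\]
The last step is the triangle inequality in a weighted Euclidean norm, with the $\bg_k$ in one vector and everything else in the other. The bound on $\E N_t^2$ follows from $\E\norm{\vg_k-\bg_k}^2\le\sigma^2$ and $\alpha\sum_{j\ge0}\beta^j=1$.

(b) Comparing the definitions term by term gives $Z_t^2\ge\beta Z_{t-1}^2$ and $N_t^2\ge\beta N_{t-1}^2$. Hence $R_t\ge\beta^{(t-k)/2}R_k$ for $1\le k\le t$, and
\begin{equation}\label{eq:q}
q_t=\alpha\sum_{k=1}^t\beta^{t-k}\,\frac{R_k}{R_t}\,p_k\le\alpha\sum_{k=1}^t\beta^{(t-k)/2}p_k.
\end{equation}
Summing over $t$ gives the first claim, since $\alpha/(1-\sqrt\beta)=1+\sqrt\beta\le2$. For the second,
\[
R_T-2N_T\le\frac{(R_T-N_T)^2}{R_T}=q_T\le\alpha\sum_{k=1}^Tp_k.\qedhere
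\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Given the past, $r_t=f(\vg_t)$ for the $\sqrt\alpha$-Lipschitz function $f(\vg)=(\beta v_{t-1}+\epsilon+\alpha\norm{\vg}^2)^{1/2}$. Its conditional variance is therefore at most $\E_t(f(\vg_t)-f(\bg_t))^2\le\alpha\sigma^2$. Apply Lemma~\ref{lem:square} conditionally, with $\rho\le R_t$ by Lemma~\ref{lem:envelope}(a), and sum over $t$:
\begin{equation}\label{eq:first}
\frac34P_b\le\E\sum_{t=1}^T\left(\inner{\bg_t}{\vu_t}+\sqrt\alpha\,\sigma\norm{\vu_t}^2\right)=D_b+\frac{c_b}{2}\,\E\sum_{t=1}^T\norm{\vu_t}^2.
\end{equation}
If $\beta=0$, then $\norm{\vu_t}\le1$ and we are done. Otherwise every $r_t$ is positive. From $\alpha\norm{\vg_t}^2\le r_t^2-\beta r_{t-1}^2$ and $\ln x\le x-1$ we get
\begin{equation}\label{eq:log}
\norm{\vu_t}^2\le1+\frac\beta\alpha\left(1-\frac{r_{t-1}^2}{r_t^2}\right)\le1+\frac{2\beta}{\alpha}\ln\frac{r_t}{r_{t-1}}.
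\end{equation}
The logarithms telescope to $\ln(r_T/r_0)=\frac12F_\star+\ln(r_T/\Lambda)$. By Lemma~\ref{lem:envelope}, Jensen's inequality and the choice of $\Lambda$,
\[
\E r_T\le\E R_T\le2\,\E N_T+\alpha P_b\le\Lambda+\alpha P_b.
\]
So $\E\ln(r_T/\Lambda)\le\E r_T/\Lambda-1\le\alpha P_b/\Lambda$, and \eqref{eq:first} becomes
\[
\frac34P_b\le D_b+\frac{c_b}{2}\left(T+\frac{\beta F_\star}{\alpha}\right)+\frac{\beta c_b}{\Lambda}P_b.
\]
Finally, $\beta c_b/\Lambda\le\frac1{12}$ by \eqref{eq:Lambda}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We restore the block index. At step $t$, block $b$ moves by $-\eta\sqrt{d_b}\,\vu_{t,b}$. Summing Assumption~\ref{ass:smooth} over the steps gives $\eta\sum_bd_bD_b\le\E[L(\vx_0)-L(\vx_T)]$. By Lemma~\ref{lem:progress} and $F\ge F_\star$,
\begin{equation}\label{eq:budget}
0\le\sum_bd_bP_b\le\frac32\cdot\frac{TE}{2}\le2nE.
\end{equation}

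Write $\cA[X]=\frac1n\sum_{t=T-n+1}^T\sum_bd_b\,\E X_{t,b}$, so that the left side of \eqref{eq:main} is $\cA[\norm{\bg}]$. By \eqref{eq:budget} and Lemma~\ref{lem:envelope}(b), $\cA[p]\le2E$ and $\cA[q]\le4E$. By Lemma~\ref{lem:envelope}(a), $\E N_{t,b}\le\beta^{t/2}\sqrt{v_0}+\sigma_b+\sqrt\epsilon$. The average of $\beta^{t/2}$ over the last $n$ steps is at most its average over $T/2<t\le T$, which is at most
\[
\frac2T\cdot\frac{\beta^{T/4}}{1-\sqrt\beta}\le\frac{4\beta^{T/4}}{T\alpha}.
\]
Hence $\cA[N]\le S$. For every step and block,
\[
\norm{\bg}=\sqrt{p}\;\frac{Z+N}{\sqrt R}\le\sqrt{pq}+\sqrt{pN}.
\]
Cauchy--Schwarz now gives \eqref{eq:main}:
\[
\cA[\norm{\bg}]\le\sqrt{\cA[p]\,\cA[q]}+\sqrt{\cA[p]\,\cA[N]}\le2\sqrt2\,E+\sqrt{2E}\sqrt S.
\]

It remains to check that $F_0\ge F_\star$. Let $w=v_0+\epsilon$, and let $Y$ be the numerator of the fraction in $F_0$. For every $b$ we have $Y\ge\sigma_b^2+\eta^2H_b^2/\alpha$, so $c_b^2\le5\alpha Y$ by Cauchy--Schwarz. Since $\alpha\beta^2\le\frac4{27}$, this gives $(12\beta c_b)^2\le\frac{320}{3}Y$. Therefore
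\[
\Lambda^2\le\max\{4(w+Y),\,128Y\}\le\frac{32(w+Y)^2}{w}=we^{F_0}.\qedhere
\]
\end{proof}

\section{Proof for Coordinate-wise \texorpdfstring{\adam{}}{Adam}}\label{app:adam}

\begin{proof}[Proof of Corollary~\ref{cor:adam}]
It suffices to verify Assumption~\ref{ass:smooth}, which we do as in Lemma~3.13 of \citet{xie2024}. If $L$ is twice continuously differentiable, the hypothesis gives $\sum_j|\nabla^2_{ij}L(\vx)|\le H_i$. By symmetry of the Hessian,
\[
\vz^\top\nabla^2L(\vx)\vz\le\sum_{i,j}|\nabla^2_{ij}L(\vx)|\,\frac{z_i^2+z_j^2}{2}\le\sum_iH_iz_i^2,
\]
and Taylor's theorem applies. For general $L$, convolve with a smooth, compactly supported probability density. This preserves the hypothesis, and the smoothed loss and its gradient converge pointwise to $L$ and $\nabla L$ as the support shrinks to the origin.
\end{proof}

\section{Two Examples}\label{app:examples}

These examples support remarks made in the main text. The proofs above do not use them.

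\paragraph{The index in the original statement.}
Let $d=1$, $T=2$, $\eta=v_0=1$, $x_0=0$ and $\beta=\epsilon=\sigma_1=0$. Let $\phi$ be the piecewise linear function through $(0,0)$, $(\frac12,\frac12)$, $(1,0)$ and $(2,1)$, constant outside $[0,2]$. Choose a smooth $1$-Lipschitz function $\phi_\delta$ within $\delta/2$ of $\phi$, and let $L'=\phi_\delta-\delta$. Then $H(L,\Phi)\le1$. Both $L'(0)$ and $L'(1)$ are negative, so $x_1=1$ and $x_2=2$. We have $S=0$, and as $\delta\to0$,
\[
E\le L(0)-L(2)+1\to\tfrac14,
\qquad
|L'(x_2)|\to1>2\sqrt2\cdot\tfrac14.
\]
So for small $\delta$ the bound fails with $\nabla L(\vx_t)$ in place of $\nabla L(\vx_{t-1})$.

\paragraph{The growth estimate in the original proof.}
The proof of Lemma~C.1 in \citet{xie2024} uses the inequality
\[
\norm{\nabla L(\vx)-\nabla L(\vy)}^2\le\sum_bH_b^2\norm{\vx_{(b)}-\vy_{(b)}}^2,
\]
which does not follow from $\Phi$-smoothness. Take $L(\vx)=\frac12(x_1+2x_2)^2$ with singleton blocks. The diagonal matrix of least trace that dominates the Hessian is $\operatorname{diag}(3,6)$. At $\vx-\vy=(2,1)$, the left side is $80$ and the right side is $72$. Theorem~\ref{thm:main} shows that their final bound nevertheless holds with the logarithmic factor $F_0$ that they state.

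\end{document}
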